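\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\poi}{\mathrm{poi}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\Env}{\mathcal{E}_{(ci^{-\alpha},k)}}
\newcommand{\Zipf}{\mathcal{P}_{(\mathrm{zipf}(\alpha,k))}}
\newcommand{\eps}{\epsilon}

\title{Sharp Expected Redundancy of Unordered Power-Law Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Words ranked by frequency follow a power law, but a compressor does not know the
ranking. For $n$ samples, $k>n$ symbols and power $\alpha>1$, the resulting
expected redundancy is known to have order $n^{1/\alpha}\log k$, and for Zipf
distributions its leading term was found recently. We show that for every $k$
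above a constant times $n^{1/\alpha}$, the expected redundancy of the unordered
power-law envelope class is $k$ times the capacity of a Poisson channel, minus
$\Theta(n^{1/(3\alpha+2)})$, up to $O(\log k)$. We identify the optimal channel
input and obtain three explicit terms of the redundancy. For the permutations of
a Zipf distribution we prove a parallel formula whose correction is
$\Theta(n^{1/(\alpha+2)})$. The two classes therefore agree to second order and
have different correction exponents.
\end{abstract}

\textbf{Keywords: Power-law, Zipf, Universal compression, Poisson channel, Profile, Redundancy}

\section{Introduction}
\subsection{Definitions}
A lossless code for strings of length $n$ can be identified with a distribution
$q$ on those strings. If the symbols are drawn independently from $p$, the mean
codelength exceeds the entropy by the divergence $D(p^n\|q)$. When $p$ is known
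only to lie in a class $\cP$, the smallest excess that a single code can
guarantee is the \emph{expected redundancy}
\[
\bar R(\cP^n)=\inf_q\,\sup_{p\in\cP}D(p^n\|q).
\]
It is also the minimax cumulative regret of prediction under log loss.

\subsection{Previous results}
On large alphabets, small redundancy requires a restriction on the class. A
well-studied restriction is an envelope, $p_i\le f(i)$ for all $i$. For
$f(i)=ci^{-\alpha}$ with $\alpha>1$, the redundancy has order
$n^{1/\alpha}$~\cite{BGG,AJOS}, and~\cite{BBG} treats regularly varying
envelopes. In these classes the code knows which symbols may be frequent.

Falahatgar, Jafarpour, Orlitsky, Pichapati and Suresh~\cite{FJOPS} removed this
knowledge by bounding only the sorted probabilities. Their main theorem states
that for $k>n$ the unordered power-law envelope class $\Env$ satisfies
\begin{equation}\label{eq:old}
\bar R(\Env^n)=\Theta(n^{1/\alpha}\log k).
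\end{equation}
Their lower bound uses the class $\Zipf$ of permutations of a Zipf distribution.

The closest later result is due to Feder, Fogel, Shoshani and
Urbanke~\cite[Corollaries 6 and 15, Theorem 7]{FFSU}. Let $d\asymp n^{1/\alpha}$
be the expected number of distinct symbols in a Zipf sample. For
$k=n^{\nu+o(1)}$ with $\nu>1/\alpha$, they show that
\begin{equation}\label{eq:feder}
\bar R(\Zipf^n)=(1+o(1))\,d\ln(k/d),
\end{equation}
with errors $O(d)$ in the lower bound and $O(d\ln\ln k)$ in the upper bound. They
note that Hutter's predictor~\cite{Hut} also attains the leading term. These
bounds leave the term of order $n^{1/\alpha}$ undetermined.

We use several earlier ideas. Poisson sampling is standard in this
area~\cite{AJOS,FJOPS}, and Yang and Barron~\cite{YB} coded the multiplicities as
independent draws from one distribution. Han and Niles-Weed~\cite{HN} compared
permutation mixtures with product distributions through a permanent and the
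spectrum of an overlap matrix. Liang and Han~\cite{LH} sharpened that comparison.
Lemma~\ref{lem:det} adapts their method. The cube-root scale in our prior is the
one known for paths held near a barrier~\cite{FS,OV}, and Lemma~\ref{lem:tube} is
a small-deviation estimate of Mogul'skii's type~\cite{Mog}.

\subsection{Distribution model}
We keep the model of~\cite{FJOPS}, in which the ranked probabilities obey a power
law and the assignment of ranks to symbols is arbitrary. We view a symbol of
probability $p_i$ as one use of a channel with input $np_i$ and Poisson output.
The envelope limits the tail of the input distribution. We ask how close the
redundancy comes to the capacity of $k$ independent uses of this channel.

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:results}
describes the results. Section~\ref{sec:channel} solves the channel problem.
Section~\ref{sec:profile} bounds the redundancy in terms of the profile of the
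sample, and Section~\ref{sec:main} applies these bounds to the two classes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Logarithms are natural. We write $p_{(i)}$ for the $i$th largest probability of
$p$, and $\mu_i$ for the multiplicity of symbol $i$ in the sample. Let
$P_t(j)=e^{-t}t^j/j!$ be the law $\poi(t)$, and let $\Delta f(j)=f(j+1)-f(j)$.
For $N\sim\poi(t)$ and $f$ of polynomial growth,
\begin{equation}\label{eq:poi}
\frac{d}{dt}\EE f(N)=\EE\Delta f(N),\qquad
\EE\frac1{N+1}\le\frac1t,\qquad \int_0^\infty P_t(j)\,dt=1 .
\end{equation}
Also $P_n(n)\ge1/(e\sqrt n)$ by Stirling's formula.

The \emph{profile} of a list of nonnegative integers is
$\varphi=(\varphi_j)_{j\ge0}$, where $\varphi_j$ counts the entries equal to $j$.
For a finite measure $\nu$, let $\Pi(\nu)$ be the law under which the $\varphi_j$
are independent $\poi(\nu(j))$. Given that its total is $k'$, such a profile is
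that of $k'$ independent draws from the normalization of $\nu$. Inside a
divergence, a random variable stands for its law. For independent random profiles
$\Phi_b$, data processing gives
\begin{equation}\label{eq:sub}
D\Big(\sum_b\Phi_b\,\Big\|\,\Pi\big(\textstyle\sum_b\nu_b\big)\Big)
\le\sum_bD(\Phi_b\|\Pi(\nu_b)).
\end{equation}

\subsection{Problem statement}
Fix $\alpha>1$ and let $C_{k,\alpha}=\sum_{i\le k}i^{-\alpha}$. We treat two
classes on $k$ symbols.
\begin{itemize}
\item In the \emph{envelope case} the class is
$\Env=\{p:p_{(i)}\le ci^{-\alpha}\text{ for all }i\}$, for a fixed
$c>1/\zeta(\alpha)$. For any other $c$ it is empty.
\item In the \emph{Zipf case} we put $c=1/C_{k,\alpha}\in(1/\zeta(\alpha),1]$,
and the class is $\Zipf=\{p:p_{(i)}=ci^{-\alpha}\text{ for all }i\}$.
\end{itemize}
In both cases let
\[
\beta=\frac1\alpha,\qquad \gamma=\Gamma(1-\beta),\qquad a=\beta\gamma,\qquad
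m=(cn)^\beta,\qquad \eps=\frac mk,\qquad \lambda(x)=\Big(\frac mx\Big)^\alpha .
\]
Thus $np_{(i)}\le\lambda(i)$. For a random input $\Lambda\ge0$, let $N$ be
$\poi(\Lambda)$ given $\Lambda$, and define
\[
\Capa(\eps)=\sup\big\{I(\Lambda;N):\ \Pr[\Lambda>t]\le\eps t^{-\beta}
\text{ for all }t>0\big\}.
\]
Let $\lambda_\tau(x)$ equal $\lambda(x)$ if $\lambda(x)\ge\tau$, and $0$
otherwise. For $U$ uniform on $(0,k]$, the input $\Lambda_\tau=\lambda_\tau(U)$
is a Pareto variable whose values below $\tau$ are moved to zero. Its law depends
only on $\alpha$, $\eps$ and $\tau$. Write $J(\eps,\tau)=I(\Lambda_\tau;N)$. The
choice $\tau=\eps^\alpha=\lambda(k)$ moves nothing.

The positive constants $C$ and $\kappa$ may change from line to line. They, and
all constants in order notation, depend only on $\alpha$ and, in the envelope
case, on $c$. We assume throughout that $n\ge n_0$ and $\eps\le\eps_0$ for
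suitable such constants, and that $\eps^\alpha\le\tau\le3a\eps$. In particular
$\ln n$ and $\ln(1/\eps)$ are $O(\ln k)$.

\section{Results}\label{sec:results}
Our main result, Theorem~\ref{thm:env}, is that for all $k\ge m/\eps_0$,
\begin{equation}\label{eq:mainenv}
\bar R(\Env^n)=k\,\Capa(m/k)-\Theta\big(n^{\frac1{3\alpha+2}}\big)+O(\ln k).
\end{equation}
This range contains the ranges of~\eqref{eq:old} and~\eqref{eq:feder} for large
$n$. Theorem~\ref{thm:cap} shows that the capacity is attained by $\Lambda_\tau$
with $\tau\sim ea\eps$, and that
\[
k\,\Capa(m/k)=\gamma\,m\ln\frac km+B_\alpha m
+\frac{\alpha}{(\alpha-1)^2}\,m\,(ea\eps)^{1-\beta}
+O\big(m\eps+m\eps^{2-2\beta}\big),
\]
where
\begin{equation}\label{eq:B}
B_\alpha=\sum_{j\ge1}\omega_j\ln\frac e{\omega_j}
-\beta\int_0^\infty H(P_t)\,t^{-1-\beta}\,dt,
\qquad \omega_j=\frac{\beta\,\Gamma(j-\beta)}{j!}.
\end{equation}
The $\omega_j$ are Karlin's limiting prevalences~\cite{Kar}. In the same range,
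Theorem~\ref{thm:zipf} gives
\begin{equation}\label{eq:mainzipf}
\bar R(\Zipf^n)=k\,J(\eps,\eps^\alpha)-\Theta\big(n^{\frac1{\alpha+2}}\big)+O(\ln k).
\end{equation}

If $k\ge m^{(2\alpha-1)/(\alpha-1)}$ and $\ln k=o(n^{1/(3\alpha+2)})$, the two
formulas reduce to
\begin{align*}
\bar R(\Env^n)&=\gamma\,m\ln(k/m)+B_\alpha m-\Theta\big(n^{1/(3\alpha+2)}\big),\\
\bar R(\Zipf^n)&=\gamma\,m\ln(k/m)+B_\alpha m-\Theta\big(n^{1/(\alpha+2)}\big),
\end{align*}
each with its own $m$. For the example $\alpha=2$, $k=n$ of~\cite{FJOPS},
where~\eqref{eq:old} gives $\Theta(\sqrt n\log n)$, we obtain with $c=1$
\[
\bar R(\mathcal E^n_{(i^{-2},n)})=\frac{\sqrt\pi}2\sqrt n\ln n+B_2\sqrt n
+\sqrt{2e\sqrt\pi}\;n^{1/4}-\Theta(n^{1/8}).
\]
We do not determine the constants inside $\Theta$, and we do not treat
$k<m/\eps_0$. The $\Theta$ terms are visible only when they exceed $\ln k$, the
cost of naming one symbol.

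\textbf{Interpretation}: The main term is the cost of coding the multiplicities
as independent draws from the channel output. Independent draws would make the
profile fluctuate like a Poisson process. A Zipf profile fluctuates less, and a
code can exploit this to save a constant in each of about $n^{1/(\alpha+2)}$
ranges of multiplicities. A source in the envelope class can imitate the missing
fluctuations, but only by lowering its probabilities, which makes it cheaper to
code. Near rank $r$ the two effects balance at a shift of $r^{1/3}$ ranks.
Sampling noise hides the shift once $\lambda(r)<r^{2/3}$, and at that rank
$r^{1/3}\asymp n^{1/(3\alpha+2)}$.

\section{Poisson channel with a power-law input}\label{sec:channel}
\subsection{Cost of one symbol}
Let $Q$ be the output law for the input $\Lambda_\tau$, and let
$V(t)=D(P_t\|Q)$. Then $kJ(\eps,\tau)=\int_0^kV(\lambda_\tau(x))\,dx$. Put
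$u(j)=\ln(j!\,Q(j))$, and let $g(j)=(j+1)Q(j+1)/Q(j)$ be the Good--Turing
ratio~\cite{Good}. Since $\Delta u=\ln g$, for $N\sim\poi(t)$ we have
\begin{equation}\label{eq:V}
V(t)=t\ln t-t-\EE u(N),\qquad V'(t)=\ln t-\EE\ln g(N),\qquad
V''(t)=\frac1t-\EE\Delta^2u(N).
\end{equation}

\begin{Lemma}\label{lem:V}
The following hold.
\begin{enumerate}
\item[(a)] $Q(j)\asymp\eps j^{-1-\beta}$ for $j\ge1$, and
$0\le V(t)\le C\ln((1+t)/\eps)$.
\item[(b)] $g(0)=a\eps(1+O(\eps^{1-\beta}))$, and $j-\beta\le g(j)\le j-\beta/2$
for $j\ge1$. Also $|\Delta^2u(j)|\le C\ln(1/\eps)/(j+1)$ for $j\ge0$.
\item[(c)] $V$ first strictly decreases and then strictly increases. For $t\ge1$,
\[
\frac\beta{8t}\le V'(t)\le\frac Ct+Ce^{-t}\ln\frac1\eps .
\]
\item[(d)] $\sum_{i=1}^kV(\lambda_\tau(i))=kJ(\eps,\tau)+O(\ln k)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
On $[\tau,\infty)$ the input has density $\eps\beta t^{-1-\beta}$. With
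$\Gamma(s,\tau)=\int_\tau^\infty t^{s-1}e^{-t}dt$, for $j\ge1$,
\begin{equation}\label{eq:Q}
Q(j)=\frac{\eps\beta\,\Gamma(j-\beta,\tau)}{j!}=\eps(\omega_j-\delta_j),\qquad
\delta_j=\beta\int_0^\tau P_t(j)\,t^{-1-\beta}dt\le\frac{C\tau^{j-\beta}}{j!}.
\end{equation}
We have $\omega_j\asymp j^{-1-\beta}$, $\omega_1=a$ and $\sum_j\omega_j=\gamma$.
Hence $\delta_j\le\omega_j/2$ and $Q(0)=1-O(\eps)$. This gives the first claim of
(a) and the estimate of $g(0)$. The bound on $V$ follows from
$V(t)\le\EE\ln(1/Q(N))$ and Jensen's inequality.

For $j\ge1$, integration by parts gives
\[
g(j)=j-\beta+\frac{\tau^{j-\beta}e^{-\tau}}{\Gamma(j-\beta,\tau)} .
\]
The denominator is at least $\int_1^2t^{-1}e^{-t}dt$, so the fraction is
$O(\eps^{1-\beta})$. The rest of (b) follows from
$\Delta^2u(j)=\ln(g(j+1)/g(j))$.

For (c), let $t_0=4g(0)/\beta=O(\eps)$. On $(0,t_0]$ we have
$V''\ge1/t_0-C\ln(1/\eps)>0$, and $V'(0+)=-\infty$. For $t\ge t_0$, since
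$te^{-t}\le1-e^{-t}$,
\[
\EE g(N)\le g(0)e^{-t}+t-\frac\beta2(1-e^{-t})\le t-\frac\beta4(1-e^{-t}).
\]
By Jensen's inequality, $V'(t)\ge1-\EE g(N)/t\ge\beta(1-e^{-t})/(4t)$. This
proves the shape of $V$ and the lower bound. For the upper bound write
\[
V'(t)=\EE\ln\frac t{N+1}+\EE\ln\frac{N+1}{g(N)} .
\]
The first term is at most $0$ by Jensen's inequality and~\eqref{eq:poi}. By (b),
the second is at most $e^{-t}\ln(1/g(0))+C\,\EE[1/(N+1)]$.

For (d), parts (a) and (c) show that $V(\lambda_\tau(x))$ has maximum and total
variation $O(\ln k)$ on $[1,k]$. By (a), its integral over $(0,1]$ is also
$O(\ln k)$.
\end{proof}

\subsection{Capacity}
Because $V$ initially decreases, a very small input is worth less than a zero
input. This determines the best threshold.

\begin{Theorem}\label{thm:cap}
There is a $\tau^*=ea\eps(1+O(\eps^{1-\beta}))$ such that, when $\tau=\tau^*$,
$V(\tau^*)=V(0)$. For this threshold $\Capa(\eps)=J(\eps,\tau^*)$. Moreover,
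\begin{align*}
\Capa(\eps)/\eps&=\gamma\ln\frac1\eps+B_\alpha
+\frac\alpha{(\alpha-1)^2}(ea\eps)^{1-\beta}+O(\eps+\eps^{2-2\beta}),\\
J(\eps,\eps^\alpha)/\eps&=\gamma\ln\frac1\eps+B_\alpha
+\eps^{\alpha-1}\ln\frac1\eps+O(\eps+\eps^{\alpha-1}).
\end{align*}
\end{Theorem}
\begin{proof}
For $j\ge1$, Lemma~\ref{lem:V}(b) gives $u(j)-u(0)=\ln g(0)+O(j(j-1))$. So for
$\tau\in[a\eps,3a\eps]$,
\[
V(\tau)-V(0)=\tau\ln\tau-\tau-(1-e^{-\tau})\ln g(0)+O(\tau^2)
=\tau\Big(\ln\frac\tau{ea\eps}+O(\eps^{1-\beta})\Big).
\]
The left side, including the dependence of $Q$ on $\tau$, is continuous in
$\tau$. It changes sign on this interval, and a zero $\tau^*$ has the stated
size.

Take $\tau=\tau^*$. By Lemma~\ref{lem:V}(c),
\begin{equation}\label{eq:Vstar}
V(t)\le V^*(t):=V(\max\{t,\tau^*\}),\qquad V^*\text{ is nondecreasing},\qquad
V^*(\lambda(x))=V(\lambda_{\tau^*}(x)).
\end{equation}
Every admissible input $\Lambda$ is stochastically dominated by $\lambda(U)$.
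Therefore
\[
I(\Lambda;N)\le\EE V(\Lambda)\le\EE V^*(\lambda(U))=J(\eps,\tau^*).
\]
The input $\Lambda_{\tau^*}$ is admissible and attains this value.

For the expansions, take any $\tau$ and use $J=H(Q)-\EE H(P_{\Lambda_\tau})$. We
have $-Q(0)\ln Q(0)=\sum_{j\ge1}Q(j)+O(\eps^2)$ and
$\delta_1=\frac\beta{1-\beta}\tau^{1-\beta}+O(\tau^{2-\beta})$. Expand each
$Q(j)\ln(e/Q(j))$ about $\eps\omega_j$. By~\eqref{eq:Q}, the changes for $j\ge2$
total $O(\eps\tau^{2-\beta}\ln(1/\eps))=O(\eps^2)$. Hence
\[
\frac{H(Q)}\eps=\gamma\ln\frac1\eps+\sum_{j\ge1}\omega_j\ln\frac e{\omega_j}
+\frac{\beta\tau^{1-\beta}}{1-\beta}\ln(a\eps)+O(\eps+\tau^{2-2\beta}).
\]
Since $H(P_t)=t-t\ln t+O(t^2)$ near $0$,
\[
\frac{\EE H(P_{\Lambda_\tau})}\eps=\beta\int_0^\infty H(P_t)t^{-1-\beta}dt
-\frac{\beta\tau^{1-\beta}}{1-\beta}\Big(1-\ln\tau+\frac1{1-\beta}\Big)+O(\eps).
\]
Subtracting,
\[
\frac{J(\eps,\tau)}\eps=\gamma\ln\frac1\eps+B_\alpha
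+\frac{\beta\tau^{1-\beta}}{1-\beta}\Big(\ln\frac{ea\eps}\tau+\frac1{1-\beta}\Big)
+O(\eps+\tau^{2-2\beta}).
\]
Now substitute $\tau=\tau^*$ and $\tau=\eps^\alpha$.
\end{proof}

\section{Expected redundancy based on the profile}\label{sec:profile}
From now on we use the parameters
\[
\begin{array}{llll}
\text{envelope case:}&\tau=\tau^*,&\sigma=(cn)^{1/(3\alpha+2)},&r=\sigma^3,\\
\text{Zipf case:}&\tau=\eps^\alpha,&\sigma=(cn)^{1/(\alpha+2)},&r=\sigma.
\end{array}
\]
In both cases $\lambda(r)=\sigma^2$ and $r\ge\sigma$.

\subsection{Upper bound}
We first compare binomial and Poisson multiplicities.

\begin{Lemma}\label{lem:bin}
If $n\ge2$ and $|\Delta^2f(j)|\le K/(j+1)$ for all $j\ge0$, then for
$\theta\in[0,1]$,
\[
|\EE f(\bin(n,\theta))-\EE f(\poi(n\theta))|\le K\theta .
\]
\end{Lemma}
\begin{proof}
Assume $\theta>0$. For $s\in[0,1]$, let $Y_s$ be the sum of independent
$\poi(n\theta s)$ and $\bin(n,\theta(1-s))$ variables. Define $Y'_s$ in the same
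way with $n-1$ binomial trials. Then
\[
\frac d{ds}\EE f(Y_s)=n\theta\,\big(\EE\Delta f(Y_s)-\EE\Delta f(Y'_s)\big)
=n\theta^2(1-s)\,\EE\Delta^2f(Y'_s).
\]
For $z\in[0,1]$ we have $\EE z^{Y'_s}\le e^{-(n-1)\theta(1-z)}$. Integrating over
$z$ gives $\EE[1/(Y'_s+1)]\le1/((n-1)\theta)$. So the derivative is at most
$2K\theta(1-s)$ in absolute value, and we integrate over $s$.
\end{proof}

For $p$ in the class, let $F(t)=\#\{i:np_i>t\}$. The envelope implies
$F(t)\le mt^{-\beta}$. In the envelope case, measure how far $p$ lies below the
envelope by
\[
G(p)=\int_1^\infty\big(mt^{-\beta}-F(t)\big)\frac{dt}t\ \ge 0 .
\]
In the Zipf case put $G(p)=0$. The next lemma builds a code that favors regular
profiles.

\begin{Lemma}\label{lem:code}
There is a code $q$ such that every $p$ in the class satisfies
\[
D(p^n\|q)\le\sum_{i=1}^kV(np_i)+\frac\beta8\,G(p)-\kappa\sigma+C\ln k .
\]
\end{Lemma}
\begin{proof}
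Let $\ell\ge1$ be a large constant. We choose it at the end, and until then $C$
and $\kappa$ do not depend on it. Assume $\sigma\ge2\ell$, and put
\[
b=\ell\sigma,\qquad W=\Big\lfloor\frac\sigma{2\ell}\Big\rfloor\ge\frac\sigma{4\ell},
\qquad v=\sqrt{\ell r/\sigma}\ge\sqrt\ell .
\]
For $1\le w\le W$ define the tent function
$\chi_w(y)=\max\{0,\,1-|y-\sigma^2-(2w-1)b|/b\}$. The tents are positive on
disjoint subintervals of $(\sigma^2,2\sigma^2)$. For a vector $\mu$ of $k$
multiplicities with profile $\varphi$, let
\[
T_w=\sum_i\chi_w(\mu_i)=\sum_j\chi_w(j)\varphi_j,\qquad
\bar T_w=k\sum_j\chi_w(j)Q(j),\qquad S_w=\frac{T_w-\bar T_w}v .
\]
Give $\mu$ the probability
\[
\frac1Z\prod_{i=1}^kQ(\mu_i)\cdot\exp\Big(-\sum_w|S_w|\Big),
\]
where $Z$ normalizes over all nonnegative integer vectors. Split this probability
equally among the strings with multiplicities $\mu$, and let $q$ be the
normalized restriction to length $n$. The normalization only increases
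probabilities.

Under $p^n$, a vector $\mu$ with sum $n$ has probability
$\prod_iP_{np_i}(\mu_i)/P_n(n)$. Hence
\[
D(p^n\|q)\le\ln(e\sqrt n)+\sum_i\big(np_i\ln(np_i)-np_i-\EE u(\mu_i)\big)
+\ln Z+\sum_w\EE|S_w| .
\]
By Lemmas~\ref{lem:V}(b) and~\ref{lem:bin}, replacing every $\mu_i$ in the first
sum by a Poisson variable costs at most $C\ln(1/\eps)\sum_ip_i$. So
by~\eqref{eq:V},
\begin{equation}\label{eq:code}
D(p^n\|q)\le\sum_iV(np_i)+C\ln k+\ln Z+\sum_w\EE|S_w| .
\end{equation}

\emph{Normalizer.} Under $\Pi(kQ)$ the $T_w$ are independent with means
$\bar T_w$. By Lemma~\ref{lem:V}(a), their variances satisfy
\[
s_w^2=k\sum_j\chi_w(j)^2Q(j)\ge\kappa\,b\,m\,\sigma^{-2-2\beta}=\kappa v^2,
\]
since $m\sigma^{-2\beta}=r$. For large $\ell$ this gives $s_w\ge1$. The fourth
central moment of $T_w$ is then at most $3s_w^4+s_w^2\le4s_w^4$. By the
Paley--Zygmund inequality, $|T_w-\bar T_w|\ge s_w/\sqrt2$ with probability at
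least $1/16$. Thus the mean of $e^{-|S_w|}$ under $\Pi(kQ)$ is at most
$e^{-\kappa}$. Conditioning on the total being $k$ gives
\begin{equation}\label{eq:Z}
\ln Z\le\ln(e\sqrt k)-\kappa W .
\end{equation}

\emph{Variance under $p^n$.} The Efron--Stein
inequality~\cite[Theorem 3.1]{BLM} bounds the variance of $T_w$ by the sum, over
the $n$ samples, of the mean squared change caused by deleting that sample.
Therefore
\[
\sum_w\mathrm{Var}\,T_w\le\EE\sum_i\mu_i\sum_w\big(\chi_w(\mu_i)-\chi_w(\mu_i-1)\big)^2 .
\]
The inner sum is at most $b^{-2}$, and it vanishes unless
$\sigma^2<\mu_i<2\sigma^2+1$. By Markov's inequality, the expected number of $i$
with $\mu_i>\sigma^2$ is at most $\sum_i\min\{1,(r/i)^\alpha\}\le Cr$. So the
variances total at most $Cr/\ell^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:var}
\frac1v\sum_w\EE|T_w-\EE T_w|\le\sqrt{\frac{CW\sigma}{\ell^3}}\le\frac{CW}\ell .
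\end{equation}

\emph{Bias under $p^n$.} Let $\psi=\sum_w\pm\chi_w$, with the signs of
$\EE T_w-\bar T_w$. Then
\[
\sum_w|\EE T_w-\bar T_w|=\sum_i\EE\psi(\mu_i)-k\sum_j\psi(j)Q(j).
\]
We have $|\Delta\psi|\le1/b$ and $|\Delta^2\psi(j)|\le6\sigma^2/(b(j+1))$. By
Lemma~\ref{lem:bin}, passing to Poisson multiplicities costs at most
$6\sigma/\ell\le CW$. Let $\bar\psi(t)=\EE\psi(\poi(t))$, and let $F_0(t)$ be the
length of $\{x\in(0,k]:\lambda_\tau(x)>t\}$. Since $\bar\psi(0)=0$,
\[
\sum_w|\EE T_w-\bar T_w|\le CW+\int_0^\infty|\bar\psi'(t)|\,|F_0(t)-F(t)|\,dt,
\qquad
|\bar\psi'(t)|\le\frac1b\sum_{\sigma^2-1<j<2\sigma^2}P_t(j).
\]
In the Zipf case $|F_0-F|\le1$, so by~\eqref{eq:poi} the integral is at most
$(\sigma^2+2)/b\le CW$.

In the envelope case we split the integral at $t=1$. For $t<1$ we have
$|F_0-F|\le mt^{-\beta}$ and $|\bar\psi'|\le1/\lfloor\sigma^2-1\rfloor!$, so this
part is at most $1$ for large $n$. For $t\ge1$ we have $F_0=mt^{-\beta}\ge F$.
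Markov's inequality for $1/(N+1)$ gives $|\bar\psi'(t)|\le3\sigma^2/(bt)$, so
this part is at most $3\sigma G(p)/\ell$. Here $v=\sigma\sqrt\ell$. Hence in both
cases
\begin{equation}\label{eq:bias}
\frac1v\sum_w|\EE T_w-\bar T_w|\le\frac{CW}{\sqrt\ell}+\frac{3\,G(p)}{\ell^{3/2}} .
\end{equation}

Substitute~\eqref{eq:Z}, \eqref{eq:var} and~\eqref{eq:bias}
into~\eqref{eq:code}. Choose $\ell$ so large that $3\ell^{-3/2}\le\beta/8$ and
the positive multiples of $W$ total at most $\kappa W/2$. Since
$W\ge\sigma/(4\ell)$, the lemma follows.
\end{proof}

\subsection{Lower bound}
We reduce the lower bound to finding a prior whose profile is close to
$\Pi(kQ)$. We then give separate estimates for symbols with fixed means and for
symbols with random means.

\textbf{Poisson sampling}: The first lemma passes to Poisson sampling without the
factor $1/2$ lost in~\cite{FJOPS}.

\begin{Lemma}\label{lem:prior}
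Let $\cP$ be a permutation-invariant class on $k$ symbols. Let
$t_1,\dots,t_{k'}$, with $k'\le k$, be random numbers such that
$(t_1/n,\dots,t_{k'}/n)$ can always be completed to a member of $\cP$. Let $\Phi$
be the profile of conditionally independent $\poi(t_i)$ variables. Then
\[
\bar R(\cP^n)\ge\EE\sum_iV(t_i)-D(\Phi\|\Pi(kQ)).
\]
\end{Lemma}
\begin{proof}
Put the $t_i$ in uniformly random order and complete them to a random $p\in\cP$.
Let $I_n=I(p;X^n)$, so that $\bar R(\cP^n)\ge I_n$. The increments
$I_{n+1}-I_n=H(X_{n+1}|X^n)-H(X_1|p)$ are nonincreasing. Thus
$I_n\ge\EE I_{n'}$ for $n'\sim\poi(n)$, by Jensen's inequality. Let $\mathbf N$
be the multiplicities of the first $k'$ symbols in a sample of size $n'$. Given
$p$, they are independent Poisson variables, and
\[
\EE I_{n'}\ge I(p;\mathbf N)=\EE\sum_iV(t_i)-D(\mathbf N\|Q^{k'}).
\]
Both laws in the last divergence are exchangeable, so it equals the divergence
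between their profiles. The profile law under $Q^{k'}$ is $\Pi(kQ)$ conditioned
on total $k'$. Since $\Phi$ always has total $k'$, removing the conditioning can
only increase the divergence.
\end{proof}

\textbf{Fixed means}: Let $\Phi$ be the profile of independent variables with
laws $R_1,\dots,R_M$, and let $\nu=\sum_iR_i$. Following~\cite{HN}, define
\[
A_{ii'}=\sum_{j:\nu(j)>0}\frac{R_i(j)R_{i'}(j)}{\nu(j)} .
\]
This matrix is positive semidefinite and doubly stochastic.

\begin{Lemma}\label{lem:det}
Suppose the $M=Lh$ indices are divided into $L$ ordered cells of size $h$, and
$A_{ii'}\ge\eta/h$ whenever $i,i'$ lie in the same or consecutive cells, where
$0<\eta\le1$. Then
\[
D(\Phi\|\Pi(\nu))\le1+\ln(M+1)+L\ln\frac{e^2}\eta+\frac1\eta\sum_j\max_iR_i(j).
\]
\end{Lemma}
\begin{proof}
If the list $y_1,\dots,y_M$ has profile $\varphi$, then
\[
\Pr[\Phi=\varphi]=\frac{\sum_\pi\prod_iR_{\pi(i)}(y_i)}{\prod_j\varphi_j!},\qquad
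\Pi(\nu)(\varphi)=\frac{e^{-M}\prod_i\nu(y_i)}{\prod_j\varphi_j!},
\]
where $\pi$ ranges over permutations. There are $M!/\prod_j\varphi_j!$ such
lists. Expanding the square gives
$\sum_\varphi\Pr[\Phi=\varphi]^2/\Pi(\nu)(\varphi)=e^M\operatorname{perm}A$. By
Jensen's inequality, the divergence is at most the logarithm of this sum.

Let $1=\rho_0\ge\rho_1\ge\dots\ge0$ be the eigenvalues of $A$. Wick's formula
gives $\operatorname{perm}A=\EE\prod_i|z_i|^2$ for a circular complex Gaussian
vector $z$ with covariance $A$. Apply $x\le\theta^{-1}e^{\theta x-1}$ to each
factor, with $\theta=M/(M+1)$. Since
$\EE e^{\theta\|z\|^2}=\prod_l(1-\theta\rho_l)^{-1}$, we get
\begin{equation}\label{eq:det}
D(\Phi\|\Pi(\nu))\le1+\ln(M+1)+\sum_{l\ge1}\ln\frac1{1-\rho_l}.
\end{equation}

The matrix $I-A$ is the Laplacian of the graph with weights $A_{ii'}$. It
therefore dominates $\eta$ times the Laplacian with weight $1/h$ between indices
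in the same or consecutive cells. On vectors that are constant on cells, the
latter is the Laplacian of a path, with eigenvalues
$4\sin^2(\pi l/2L)\ge(l/L)^2$ for $0\le l<L$. On the orthogonal complement its
eigenvalues are at least $1$. Hence $1-\rho_l\ge\eta\min\{1,l/L\}^2$.

The terms of~\eqref{eq:det} with $l<L$ total at most $L\ln(e^2/\eta)$, because
$\sum_{l\le L}\ln(L/l)\le L$. Each remaining term is at most $\rho_l/\eta$.
Finally, $\operatorname{tr}A\le\sum_j\max_iR_i(j)$.
\end{proof}

For an interval $E\subset(0,k]$ let $\nu_E=\int_EP_{\lambda_\tau(x)}\,dx$, so
that $\nu_{(0,k]}=kQ$. The price of replacing an interval of ranks by one rank is
$d_i=D(P_{\lambda_\tau(i)}\|\nu_{(i-1,i]})$. If $\lambda(i)\ge\tau$ and
$0<\theta\le\min\{1,i/2\}$, then
\begin{equation}\label{eq:di}
d_i\le\ln\frac1\theta+\frac{C\theta^2\lambda(i)}{i^2}.
\end{equation}
To see this, keep only $x\in(i-\theta,i]$ in the integral, and use convexity
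together with $D(P_t\|P_{t'})\le(t-t')^2/t'$. If $\lambda(i)<\tau$, then $d_i=0$
except for at most one $i$, for which $d_i\le\lambda(i-1)\le1$.

\begin{Lemma}\label{lem:fixed}
Let $r_1$ be the least power of two with $r_1\ge r$. Let $\Phi$ be the profile of
independent $\poi(\lambda_\tau(i))$ variables, $r_1<i\le k$. Then
\[
D(\Phi\|\Pi(\nu_{(r_1,k]}))\le C\sigma+C\ln k .
\]
\end{Lemma}
\begin{proof}
The mean of $\Phi$ is $\nu=\sum_{i>r_1}P_{\lambda_\tau(i)}$, which has the same
total mass as $\nu_{(r_1,k]}$. Hence
\[
D(\Phi\|\Pi(\nu_{(r_1,k]}))=D(\Phi\|\Pi(\nu))+\sum_j\nu(j)\ln\frac{\nu(j)}{\nu_{(r_1,k]}(j)} .
\]
By the log-sum inequality and~\eqref{eq:di} with $\theta=1$, the last sum is at
most $\sum_{i>r_1}d_i\le1+C\lambda(r)/r\le C\sigma$.

To bound the first term, use~\eqref{eq:sub}. Split the ranks into blocks $(s,2s]$
for the powers of two $s\in[r_1,m]$, and one final block ending at $k$. In the
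final block all means are at most $1$. If it has $M$ ranks, the term $j=0$ shows
that $A_{ii'}\ge e^{-2}/M$. Also $\sum_j\max_iR_i(j)\le2$. So
Lemma~\ref{lem:det} with $L=1$ bounds its divergence by $\ln k+C$.

Consider a block $(s,2s]$ and let $\xi=\sqrt{\lambda(s)}$, so that
$1\le\xi\le s$. Let $L$ be the power of two in $(\xi/2,\xi]$, and form cells of
$h=s/L$ consecutive ranks. The means lie in $[2^{-\alpha}\xi^2,\xi^2]$, and
consecutive means differ by $\Theta(\xi^2/s)$. The function $t\mapsto P_t(j)$ is
unimodal, has integral $1$, and is at most $C/\xi$ on this range. Therefore the
mean profile of the block satisfies
\[
\sum_{s<i\le2s}P_{\lambda(i)}(j)\le\frac{Cs}{\xi^2}+\frac C\xi\le\frac{Cs}{\xi^2}.
\]
Means $t,t'$ in the same or consecutive cells satisfy $|\sqrt t-\sqrt{t'}|\le C$,
so
\[
\sum_jP_t(j)P_{t'}(j)=e^{-(\sqrt t-\sqrt{t'})^2}\sum_jP_{\sqrt{tt'}}(j)^2\ge\frac\kappa\xi .
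\]
The last step uses Cauchy--Schwarz and the fact that, by Chebyshev's inequality,
$P_{\sqrt{tt'}}$ has mass at least $3/4$ on at most $5\xi$ integers. These two
bounds give $A_{ii'}\ge\kappa\xi/s\ge\kappa/h$. Moreover,
\[
\sum_j\max_{t\le\xi^2}P_t(j)\le2+\sum_{1\le j\le\xi^2}j^{-1/2}\le C\xi .
\]
Lemma~\ref{lem:det} bounds the divergence of the block by $C\xi+C\ln n$. The
values of $\xi$ decrease geometrically from at most $\sigma$, so the blocks total
at most $C\sigma+C\ln^2n\le C\sigma$.
\end{proof}

\textbf{Random means}: Ranks placed by a Poisson process would have exactly the
desired profile. The next lemma bounds the cost of making them respect the
envelope while staying close to it.

\begin{Lemma}\label{lem:tube}
Let $s\ge1$ be an integer. With probability at least $e^{-Cs^{1/3}}$, a unit-rate
Poisson process on $(0,s]$ has exactly $s$ points $y_1<\dots<y_s$, and
$i-1<y_i\le i+6s^{1/3}$ for every $i$.
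\end{Lemma}
\begin{proof}
Let $b=\lceil s^{1/3}\rceil$. For integer $t$, let $Y_t$ be $t$ minus the number
of points in $(0,t]$. This is a random walk with steps $1-\poi(1)$. It suffices
that $Y_s=0$ and $0\le Y_t\le3b$ for all $t\le s$. The event $Y\equiv0$ handles
bounded $s$, so assume that $s$ is large.

Require the first $2b$ steps to be $+1$, which has probability $e^{-2b}$. Cut the
next $s-5b$ steps into $O(b)$ runs of length at most $b^2/16$. By Kolmogorov's
inequality, a run stays within $b/2$ of its start with probability at least
$3/4$. An integer Poisson mean is also a median~\cite{Choi}, so the net
displacement is nonnegative with probability at least $1/2$, and likewise
nonpositive. Thus, with probability at least $1/4$, a run stays within $b/2$ of
its start and its net displacement does not point away from level $2b$. If every
run does so, all runs end within $b/2$ of $2b$, and the walk remains in $[b,3b]$.

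In the last $3b$ steps, require steps $-1$ until the walk reaches $0$, and steps
$0$ afterwards. Each has probability at least $1/(2e)$. The product of all these
probabilities is at least $e^{-Cb}$.
\end{proof}

\section{Expected redundancy of unordered power-law classes}\label{sec:main}
For the Zipf class the means are fixed, and the only randomness in the prior is
the permutation.

\begin{Theorem}\label{thm:zipf}
For every $\alpha>1$ there are constants $n_0,\eps_0,\kappa,C>0$ with the
following property. If $n\ge n_0$ and
$\eps=(n/C_{k,\alpha})^{1/\alpha}/k\le\eps_0$, then
\[
\kappa\,n^{\frac1{\alpha+2}}-C\ln k\ \le\ kJ(\eps,\eps^\alpha)-\bar R(\Zipf^n)
\ \le\ C\,n^{\frac1{\alpha+2}}+C\ln k .
\]
\end{Theorem}
\begin{proof}
The left inequality follows from Lemmas~\ref{lem:code} and~\ref{lem:V}(d).

For the right inequality, apply Lemma~\ref{lem:prior} with $t_i=\lambda(i)$ for
$1\le i\le k$. By Lemma~\ref{lem:V}(d), it suffices to show that
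$D(\Phi\|\Pi(kQ))\le C\sigma+C\ln k$. We use~\eqref{eq:sub}.
Lemma~\ref{lem:fixed} covers the ranks above $r_1$. The profile of a single rank
$i\le r_1$ has divergence exactly $1+d_i$ from $\Pi(\nu_{(i-1,i]})$. Take
$\theta=\frac12(i/r_1)^{1+\alpha/2}$ in~\eqref{eq:di}. Since
$\lambda(r_1)\le r_1^2$, this gives $d_i\le C+C\ln(r_1/i)$. These ranks therefore
total at most $Cr_1\le C\sigma$.
\end{proof}

For the envelope class we randomize the top ranks, which lowers the correction.

\begin{Theorem}\label{thm:env}
For every $\alpha>1$ and $c>1/\zeta(\alpha)$ there are constants
$n_0,\eps_0,\kappa,C>0$ with the following property. If $n\ge n_0$ and
$\eps=(cn)^{1/\alpha}/k\le\eps_0$, then
\[
\kappa\,n^{\frac1{3\alpha+2}}-C\ln k\ \le\ k\,\Capa(\eps)-\bar R(\Env^n)
\ \le\ C\,n^{\frac1{3\alpha+2}}+C\ln k .
\]
\end{Theorem}
\begin{proof}
\emph{Left inequality.} Let $p\in\Env$. By~\eqref{eq:Vstar} and
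Theorem~\ref{thm:cap},
\[
\sum_iV(np_i)\le kV(0)+\int_{\tau^*}^\infty V'(t)F(t)\,dt,\qquad
k\,\Capa(\eps)=kV(0)+\int_{\tau^*}^\infty V'(t)\,mt^{-\beta}\,dt .
\]
We have $V'\ge0$ on $[\tau^*,\infty)$ and $V'(t)\ge\beta/(8t)$ for $t\ge1$. Hence
$\sum_iV(np_i)\le k\,\Capa(\eps)-\frac\beta8G(p)$. Adding the bound of
Lemma~\ref{lem:code} cancels $G(p)$ and proves the inequality.

\emph{Right inequality.} Since $c\,\zeta(\alpha)>1$, there is a constant power of
two $r_0$ with
\[
c\sum_{i<r_0}i^{-\alpha}\ge1,\qquad c\sum_{i\ge r_0}i^{-\alpha}\le1 .
\]
Let $r_1$ be as in Lemma~\ref{lem:fixed}, so that $r_1\asymp\sigma^3$.
Independently for each $s=r_0,2r_0,\dots,r_1/2$, draw a unit-rate Poisson process
on $(s,2s]$ conditioned on the event of Lemma~\ref{lem:tube}, shifted by $s$.
Call its points $x_{s+1}<\dots<x_{2s}$, so that $i-1<x_i\le i+6s^{1/3}$. Define
\[
t_i=\lambda(x_i)\quad(r_0<i\le r_1),\qquad t_i=\lambda_\tau(i)\quad(r_1<i\le k).
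\]

We check that these $k-r_0$ numbers can be completed. We have
$t_i/n\le c(i-1)^{-\alpha}$, so they fit under ranks $r_0,\dots,k-1$ of the
envelope, and their total mass is at most $1$. Spread the remaining mass over
$r_0-1$ further symbols in proportion to $i^{-\alpha}$, $i<r_0$, and give the
last symbol probability $0$. By the choice of $r_0$, the resulting distribution
lies under the envelope in some order. It therefore does so when sorted, and
Lemma~\ref{lem:prior} applies.

Next we bound the loss in $\sum_iV(t_i)$. For $x\in(s,2s]$ we have
$\lambda(x)\ge2^{-\alpha}\sigma^2$. By Lemma~\ref{lem:V}(c),
\[
0\le-\frac d{dx}V(\lambda(x))=\frac\alpha x\,\lambda(x)V'(\lambda(x))
\le\frac Cs\Big(1+\frac{\ln k}\sigma\Big).
\]
So replacing $\lambda(i)$ by $t_i$ throughout this block lowers the sum by at
most $Cs^{1/3}(1+\sigma^{-1}\ln k)$. We have $\sum_ss^{1/3}\le C\sigma$, and the
omitted ranks $i\le r_0$ account for $O(\ln k)$. By Lemma~\ref{lem:V}(d),
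\[
\sum_iV(t_i)\ge k\,\Capa(\eps)-C\sigma-C\ln k .
\]

It remains to bound $D(\Phi\|\Pi(kQ))$, for which we use~\eqref{eq:sub}. The
empty profile has divergence $r_0$ from $\Pi(\nu_{(0,r_0]})$. Without the
conditioning, the profile of the block $(s,2s]$ would have law exactly
$\Pi(\nu_{(s,2s]})$, by the marking theorem for Poisson processes. By data
processing and Lemma~\ref{lem:tube}, its divergence from this law is at most
$Cs^{1/3}$. Lemma~\ref{lem:fixed} covers the ranks above $r_1$. The total is at
most $C\sigma+C\ln k$, and Lemma~\ref{lem:prior} completes the proof.
\end{proof}

Theorems~\ref{thm:zipf} and~\ref{thm:env} are~\eqref{eq:mainzipf}
and~\eqref{eq:mainenv}. Substituting Theorem~\ref{thm:cap} gives the expansions
of Section~\ref{sec:results}. The condition $k\ge m^{(2\alpha-1)/(\alpha-1)}$
used there is equivalent to $m\eps^{1-\beta}\le1$, which makes every term of $m$
times either expansion, after the first two, bounded.

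\end{document}
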